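# The Cost of Eliminating Multi-Valued Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giunchiglia, Lee, Lifschitz and Turner reduce causal theories with $n$ constants of $d$ values each to theories with $dn$ Boolean constants. We ask how far this number can be lowered by translations that proceed law by law, produce clausal laws, and use a fixed Boolean signature. The Boolean constants may be arbitrary functions of all the original constants. For every $d\ge3$ and $\varepsilon>0$, a translation of this kind with at most $(d-\varepsilon)n$ constants turns some single law into exponentially many. We also determine what an exponential increase can buy. If a law may become $b^n$ laws, where $(\ln d)^2\le b\le d/(\ln d)^2$, then for large $n$ the least number of Boolean constants is $(1+o(1))\,dn/(eb\ln2)$ as $d\to\infty$. The upper bound is attained by a translation that preserves definiteness.

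## 1 Introduction

This paper is about the relationship between the causal logic of McCain and Turner [1997] and its multi-valued extension, due to Giunchiglia *et al.* [2023]. The latter authors eliminate a constant $c$ with a finite domain by introducing a Boolean constant $c(v)$ for each value $v$. This is known elsewhere as the *direct encoding* [Walsh, 2000]. It uses $dn$ Boolean constants for $n$ constants with $d$ values, although $\lceil n\log_2d\rceil$ are enough to distinguish all interpretations.

Shorter encodings have a familiar drawback. Suppose that the values $1,2,3$ are written as $00,01,10$, and that antecedents must remain conjunctions of literals. Then the law

$$\neg(c_1=1)\wedge\dots\wedge\neg(c_n=1)\Rightarrow\bot$$

has to be replaced by $2^n$ laws. But this example concerns just one encoding. A better one might share Boolean constants among the $c_i$, or let the representation of each $c_i$ depend on the values of the others.

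We study translations that replace each law by a set of clausal laws over a fixed Boolean signature, with no restriction on the encoding. There are two conclusions.

- For every $d\ge3$, saving any fixed fraction of the $dn$ constants makes the translation of some law exponentially large.
- Suppose that a law may become $b^n$ laws. The obvious compromise splits each domain into $b$ parts, and encodes the part in binary and the place within it directly. It uses about $dn/b$ constants. For $(\ln d)^2\le b\le d/(\ln d)^2$, with $d$ large and $n$ large in terms of $d$, the optimum is asymptotically $1/(e\ln2)\approx0.53$ times that number.

The closest earlier work that we know asks for each given set of values of a variable to be represented by *one* conjunction. This is the face embedding problem of logic synthesis [Goldberg *et al.*, 1996], and the same requirement leads Choi *et al.* [2020] to the direct encoding. The VC-dimension of monomials [Natschläger and Schmitt, 1996] shows that a single variable with $d\ge3$ values needs $d$ bits if all sets of values are to be so represented. Our bounds allow joint encodings of many variables and exponentially many conjunctions.

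Other lower bounds concern different resources. Viola [2012] considers joint encodings of ternary variables, and bounds their length in terms of the number of bits read to recover one value. Shen and Zhao [2014] prove that parity has no small simple definite theories over its own Boolean signature. Kučera *et al.* [2017] and Krapivin *et al.* [2026] bound the number of clauses needed to say that at most one $c(v)$ is true.

Section 2 reviews causal theories. Section 3 defines elimination methods and relates them to a covering problem. Section 4 proves the exponential lower bound, and Section 5 the tradeoff. Section 6 carries the lower bounds over to formulas and to the action language $\mathcal C+$.

## 2 Causal Theories with Simple Laws

A *signature* is a set of constants, each with a domain. In this paper all domains are finite and have at least two elements. The domain of a *Boolean* constant is $\{\mathbf f,\mathbf t\}$. An *atom* has the form $c=v$, a *literal* is an atom or its negation, and an *interpretation* gives every constant a value in its domain.

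A *causal theory* $T$ is a set of *laws* $F\Rightarrow G$, where the antecedent $F$ and the consequent $G$ are propositional combinations of atoms. Let $T^I$ consist of the consequents of the laws whose antecedents hold in $I$. The interpretation $I$ is *causally explained* by $T$ if it is the only model of $T^I$.

A law is *clausal* if its antecedent is a conjunction of literals and its consequent is a disjunction of literals. It is *simple* if, moreover, the consequent is an atom or $\bot$. Finite sets of simple laws are definite in the sense of [Giunchiglia *et al.*, 2023]. Such a set $T$ explains $I$ iff $T^I$ is the set of atoms true in $I$.

Say that $I$ *violates* $F\Rightarrow G$ if it satisfies $F\wedge\neg G$. The definition of explanation immediately gives the following fact.

> (V) If $T$ explains $I$, then $T\cup T'$ explains $I$ iff $I$ violates no law of $T'$.

By $\sigma_{n,d}$ we denote the signature with constants $c_1,\dots,c_n$, each with domain $[d]=\{1,\dots,d\}$. Its interpretations are the tuples $x\in[d]^n$. The sets defined by conjunctions of its literals are the *boxes* $S_1\times\dots\times S_n$, where $S_i\subseteq[d]$.

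## 3 Elimination Methods

### 3.1 Size and Blow-Up

An *elimination method* for $\sigma_{n,d}$ consists of

- a Boolean signature $\sigma'$ and an injection $x\mapsto x'$ from $[d]^n$ to its interpretations,
- a causal theory $T_0$ of signature $\sigma'$, called the *base*, and
- for each simple law $\lambda$ of $\sigma_{n,d}$, a set $\mathit{tr}(\lambda)$ of clausal laws of $\sigma'$.

For every finite set $T$ of simple laws, $T_0\cup\bigcup_{\lambda\in T}\mathit{tr}(\lambda)$ is required to explain exactly the interpretations $x'$ such that $T$ explains $x$.

The *size* of the method is $|\sigma'|$, and its *blow-up* is the supremum of $|\mathit{tr}(\lambda)|$. The method is *definite* if $T_0$ and all $\mathit{tr}(\lambda)$ are finite sets of simple laws. For instance, applying the definite elimination of [Giunchiglia *et al.*, 2023] to every constant gives a definite method of size $dn$ and blow-up 1.

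Our lower bounds place no restriction on the base, and they allow methods that are not definite. They do depend on the clausal form and on the fixed signature. With nested antecedents, or with new constants for each law, the binary encoding has only polynomial overhead.

### 3.2 Relation to Codes

A *code* of length $m$ is a function $f=(f_1,\dots,f_m):[d]^n\to\{0,1\}^m$. We call $1,\dots,m$ its *positions*. A *cell* is specified by a set $U$ of positions and a bit for each of them. It consists of the $x$ for which $f(x)$ has these bits. We say that $f$ is an *$s$-code* if every box is a union of at most $s$ cells. An $s$-code is injective, because singletons are boxes.

**Lemma 1.**

*(a) If $\sigma_{n,d}$ has an elimination method of size $m$ and blow-up at most $s$, then there is an $s$-code of length $m$.*

*(b) If there is an $s$-code of length $m$, then $\sigma_{n,d}$ has a definite elimination method of size $m+n$ and blow-up at most $2s$. If the range of the code is defined by $r$ clauses, then the base has at most $2m+r$ laws.*

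*Proof.* (a) Take $f(x)=x'$. The theory consisting of the laws $A\Rightarrow A$ for all atoms $A$ explains every $x$, so its translation explains every $x'$. Add the law $F\Rightarrow\bot$, where $F$ defines a given box. By (V), $x$ belongs to the box iff $x'$ violates a law of $\mathit{tr}(F\Rightarrow\bot)$. The set of $x$ for which $x'$ violates a given clausal law is a cell or is empty.

(b) Use one Boolean constant for each position, and further constants $g_1,\dots,g_n$. Let $x'$ extend $f(x)$ by making every $g_i$ true. The base contains $A\Rightarrow A$ for the $2m$ atoms of the positions, and laws with consequent $\bot$ that exclude the strings outside the range of $f$.

For a conjunction $F$ of literals, let $\mathcal C(F)$ be a set of at most $s$ conjunctions describing cells whose union is the box of $F$. Translate $F\Rightarrow\bot$ as $\{C\Rightarrow\bot: C\in\mathcal C(F)\}$, and $F\Rightarrow c_i=v$ as

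$$\{C\Rightarrow g_i=\mathbf t: C\in\mathcal C(F)\}\ \cup\ \{C\Rightarrow\bot: C\in\mathcal C(F\wedge\neg(c_i=v))\}.$$

The translation of $T$ explains an interpretation iff it has the form $x'$, where $x$ violates no law of $T$ and $T^x$ contains an atom for every $c_i$. This says that $T$ explains $x$. ∎

## 4 One Boolean Constant for Each Value

**Proposition 1.** *For every $d\ge3$ and $\varepsilon>0$ there is $\gamma>0$ such that, for all $n$, every elimination method for $\sigma_{n,d}$ of size at most $(d-\varepsilon)n$ has blow-up greater than $e^{\gamma n}$.*

The condition $d\ge3$ is needed, since $n$ constants suffice when $d=2$. Exponential growth is also the right order. An injective code of length $\lceil n\log_2d\rceil$ is a $d^n$-code, and $1+\log_2d<d$, so Lemma 1(b) saves a fixed fraction of the constants at exponential cost.

Here is the idea of the proof. An interpretation falsifies $(d-1)n$ atoms. In the direct encoding, each of them has a position of its own, whose bit becomes known when we learn that the atom is false. We show that any code with subexponential covers has such positions for nearly all false atoms. We then show that one position can play this role for at most about a fraction $1-1/d$ of the interpretations.

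Entropy $\mathrm H$ and mutual information $\mathrm I$ use natural logarithms, and $h$ is the binary entropy function.

### 4.1 Two Couplings

Let $0<\delta\le\eta\le1/4$, and let $A$ be a finite set. We consider random subsets $E,G$ of $A$. Independently of the other elements, each element belongs to $E$ with probability $\delta$ and to $G$ with probability $1-\eta$. In the *nested* coupling $E\subseteq G$. In the *disjoint* coupling $E\cap G=\emptyset$.

The next lemma is in the spirit of the junta theorems for intersecting families [Dinur and Friedgut, 2009]. Its proof uses the biased Fourier expansion [O'Donnell, 2014].

**Lemma 2.** *There are $C,K,\delta_0>0$, depending only on $\eta$, with the following property. For $\delta\le\delta_0$ and any $\psi:2^A\to\{0,1\}$, there is $J\subseteq A$ with $|J|\le C$ such that, for all $\varphi:2^A\to\{0,1\}$,*

$$\Pr\nolimits_{\rm dis}[\varphi(E)\psi(G)=1,\ E\cap J=\emptyset]\le\eta\delta+K\Pr\nolimits_{\rm nest}[\varphi(E)\psi(G)=1],\tag{1}$$

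$$\bigl|\Pr\nolimits_{\rm dis}[\varphi(E)\psi(G)=1]-\Pr\nolimits_{\rm nest}[\varphi(E)\psi(G)=1]\bigr|\le K\sqrt\delta.\tag{2}$$

*Proof.* Implicit constants depend only on $\eta$. Let $\chi_a$ and $\chi'_a$ be the indicators of $a\in G$ and $a\in E$, normalized to mean 0 and variance 1. Write

$$\psi(G)=\sum_{S\subseteq A}\hat\psi(S)\prod_{a\in S}\chi_a,\qquad\beta=\hat\psi(\emptyset)=\sum_S\hat\psi(S)^2 .$$

We may assume $\beta>0$.

The correlation of $\chi_a$ and $\chi'_a$ is some $\rho=O(\sqrt\delta)$ in the nested coupling, and $-\lambda\rho$ in the disjoint coupling, where $\lambda=(1-\eta)/\eta$. Conditioning on $E$ replaces each $\chi_a$ by $\chi'_a$ times the correlation. So the conditional expectations of $\psi(G)$ given $E$ are

$$g_{\rm nest}=\beta+\ell+r_1,\qquad g_{\rm dis}=\beta-\lambda\ell+r_2,$$

where $\ell=\rho\sum_a\hat\psi(a)\chi'_a$ and $\mathbb E r_i^2=O(\delta^2\beta)$. Their difference has $L^2$-norm $O(\sqrt\delta)$, which gives (2).

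For independent, identically distributed $\chi_a$ with mean 0 and variance 1, we have

$$\mathbb E\Bigl(\sum u_a\chi_a\Bigr)^4\le3\Bigl(\sum u_a^2\Bigr)^2+\mathbb E\chi^4\sum u_a^4.\tag{3}$$

Put $v=\sum_a\hat\psi(a)^2=\mathbb E[\psi\sum_a\hat\psi(a)\chi_a]$. Hölder's inequality and (3) give $v=O(\beta^{3/4}v^{1/2})$. Hence $\mathbb E\ell^2=O(\delta\beta^{3/2})$.

Let $\xi>0$ be a small number, chosen below. If $\beta\le\xi$, take $J=\emptyset$. Otherwise take $J=\{a:|\hat\psi(a)|\ge\xi^2\}$. In both cases $|J|\le\xi^{-4}$. Let $\ell'$ be $\ell$ without the terms from $J$.

Assume $E\cap J=\emptyset$. Then $|\ell-\ell'|=O(\delta|J|)$, which is at most $\beta/6$ if $\delta$ is small in terms of $\xi$. Let $M=\max(|\ell'|,|r_1|,|r_2|)$. If $M\le\beta/6$, then $g_{\rm nest}\ge\beta/2$, so $g_{\rm dis}=O(g_{\rm nest})$. Otherwise $g_{\rm dis}=O(M)$. Thus

$$g_{\rm dis}\le Kg_{\rm nest}+O\bigl((r_1^2+r_2^2)/\beta+|\ell'|\,\mathbf 1_{|\ell'|>\beta/6}\bigr).$$

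The expectation of $(r_1^2+r_2^2)/\beta$ is $O(\delta^2)$. If $\beta\le\xi$, the last term has expectation $O(\mathbb E\ell^2/\beta)=O(\delta\sqrt\xi)$. If $\beta>\xi$, then by (3) and $\mathbb E\chi'^4=O(1/\delta)$, it has expectation

$$O(\mathbb E\ell'^4/\beta^3)=O(\delta^2/\xi^3+\delta\xi).$$

Choose $\xi$, and then $\delta_0$, so that the total expected error is at most $\eta\delta$. Multiplying by $\varphi(E)\mathbf 1_{E\cap J=\emptyset}$ and taking expectations gives (1). ∎

### 4.2 Nearly Determined Positions

We begin the proof of Proposition 1. Choose parameters in this order:

- $\eta=\min(1/4,\varepsilon/(18d))$, and $C,K,\delta_0$ from Lemma 2;
- an integer $k$ and $0<\zeta<\min(\eta,1/d)$ with $C\bigl((2/3)^{k/d}+\zeta\bigr)\le\eta^2$;
- positive numbers $\delta$, then $\theta$, then $\gamma$, each sufficiently small in terms of $d$ and the earlier parameters.

None of these choices depends on $n$. Let $f$ be an $e^{\gamma n}$-code of length $m\le dn$, and fix a cover of every box by at most $e^{\gamma n}$ cells. By Lemma 1(a), it is enough to prove $m>(d-\varepsilon)n$.

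Let $A(x)$ be the set of atoms false in $x$. It has $N=(d-1)n$ elements. For a set $S$ of atoms, let $B(S)$ be the box $\{x:S\subseteq A(x)\}$. Consider the following experiment.

- Choose $x\in[d]^n$ uniformly. Choose $E,G\subseteq A(x)$ by one of the two couplings.
- Let $\tau$ be the first cell containing $x$ in the cover of $B(E)$, and let $U$ be its set of positions.
- Independently, choose $t$ uniformly from $\{0,\dots,\lceil\sqrt\gamma\,n\rceil-1\}$, and choose $t$ positions uniformly with repetition. Let $\kappa$ record these positions and the bits of $f(x)$ in them.

Revealing a few random bits is the "pinning" device of Montanari [2008] and Raghavendra and Tan [2012]. Conditionally on any of $E$ and $G$, the variable $\kappa$ carries at most $\sqrt\gamma\,n$ information about $x$.

The probability of $(E,G)$ is the same for all $x\in B(E\cup G)$, and similarly for $E$ or $G$ alone. Therefore, given $E$, or $G$, or both, $x$ is uniform on the corresponding box. Given $\kappa$ as well, it is uniform on the part of that box that agrees with $\kappa$.

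Let $q_j(S)$ be the frequency of the less frequent value of $f_j$ on the part of $B(S)$ that agrees with $\kappa$, or 0 if that part is empty. Define

$$\varphi_j(S)=\mathbf 1[q_j(S)\le\theta^2],\qquad\psi_j(S)=\mathbf 1[q_j(S)>\theta].$$

Since $\min(p,1-p)$ is concave, in the nested coupling we have

$$\mathbb E[q_j(G)\mid\kappa,E]\le q_j(E),\qquad\mathbb E[q_j(G)\mid\kappa,E,\,a\in G]\le q_j(E\cup\{a\}).$$

For the second inequality, note that the event $a\in G$ has the same probability for all $x\in B(E)$ that falsify $a$. Markov's inequality now gives

$$\Pr\nolimits_{\rm nest}[\varphi_j(E)\psi_j(G)=1]\le\theta,\tag{4}$$

$$\Pr\nolimits_{\rm nest}[a\in G,\ \psi_j(G)=1\mid\kappa,E]\le\theta\quad\text{whenever }\varphi_j(E\cup\{a\})=1.\tag{5}$$

Next we show that most positions of $\tau$ are nearly determined by $\kappa$ and $E$. Apply the chain rule to the bits in $\lceil\sqrt\gamma\,n\rceil$ successive random positions. Since $\mathrm H(\tau\mid E)\le\gamma n$, it yields

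$$\frac1m\sum_j\mathrm I(f_j(x);\tau\mid\kappa,E)\le\frac{\gamma n}{\lceil\sqrt\gamma\,n\rceil}\le\sqrt\gamma .$$

When $j\in U$, the cell determines $f_j(x)$. A point mass has relative entropy at least $-\ln(1-q_j(E))\ge q_j(E)$ from the distribution of $f_j(x)$ given $\kappa,E$. So the $j$-th summand is at least $\mathbb E[\mathbf 1_{j\in U}\,q_j(E)]$, and

$$\sum_j\Pr[j\in U,\ \varphi_j(E)=0]\le m\sqrt\gamma/\theta^2.\tag{6}$$

Finally, for given $x$ and $\kappa$, let $J_j\subseteq A(x)$ be the set that Lemma 2 provides for the restriction of $\psi_j$ to subsets of $A(x)$. Put

$$Y=\{a\in E:\ \text{for some }j,\ a\in J_j\text{ and }\varphi_j(E)\psi_j(G)=1\}.$$

We will estimate the expected size of $Y$ from both sides.

### 4.3 Counting Atoms

**Lemma 3.** $\mathbb E_{\rm dis}|Y|\ge\delta(N-2\eta m-\eta n)$.

*Proof.* We use the disjoint coupling, and implicit constants depend on $d$ and $\eta$. For a random subset $S$ of a set with $M$ elements,

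$$\mathrm H(S)\le\mathbb E|S|\ln(1/\delta)+\delta M.\tag{7}$$

This follows by comparison with the distribution proportional to $\delta^{|S|}$.

Let $V=\{j:\psi_j(G)=0\}$ and $W=U\setminus V$. We show first that $W$, together with $x,\kappa,G$, nearly determines $E$. Let

$$X=\{z\in B(G): f_j(z)=f_j(x)\text{ for all }j\in V\cup W\}.$$

Then $x\in X\subseteq\tau\cap B(G)\subseteq B(E\cup G)$. The set $X$ is determined by $E,G,\kappa,\tau$ and the bits $f_j(x)$ for $j\in V$. Each of these bits has entropy at most $h(\theta)$ given $\kappa,G$. Hence

$$\mathbb E\ln|X|\ge\mathbb E\ln|B(E\cup G)|-\sqrt\gamma\,n-\gamma n-mh(\theta).$$

Let $D$ be the set of atoms outside $E\cup G$ that are false throughout $X$. Excluding a further atom multiplies the size of a box by at most $1-1/d$, so $|X|\le e^{-|D|/d}|B(E\cup G)|$. For small $\theta$ and $\gamma$ it follows that $\mathbb E|D|\le\delta^2n$.

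Now $X$ is also determined by $x,\kappa,G,W$. And $E$ is the set of atoms false throughout $X$ that belong to neither $G$ nor $D$. By (7),

$$\mathrm H(E\mid x,\kappa,G,W)\le\mathrm H(D)=O(\delta n).\tag{8}$$

Next we bound the entropy of $W$. Let $W_0$ consist of the $j\in W$ for which $\varphi_j(E)=0$ or $E\cap J_j=\emptyset$. By (1), (4) and (6),

$$\mathbb E|W_0|\le m(\eta\delta+K\theta+\sqrt\gamma/\theta^2)\le2\eta\delta m.$$

The set $W\setminus W_0$ is contained in $\{j:J_j\cap Y\ne\emptyset\}$. The latter set is determined by $x,\kappa,Y$, and its expected size is at most $C\delta m$, because $Y\subseteq E$. Describing $Y$, then $W_0$, then $W\setminus W_0$, we obtain from (7)

$$\mathrm H(W\mid x,\kappa,G)\le(\mathbb E|Y|+2\eta\delta m)\ln(1/\delta)+O(\delta n).\tag{9}$$

Given $x,\kappa,G$, the atoms of $A(x)\setminus G$ belong to $E$ independently with probability $\delta/\eta$. So

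$$\mathrm H(E\mid x,\kappa,G)=\eta N\,h(\delta/\eta)\ge\delta N\ln(\eta/\delta).$$

This is at most the sum of the bounds (8) and (9). Dividing by $\delta\ln(1/\delta)$ gives

$$N\le\mathbb E|Y|/\delta+2\eta m+O\bigl(n/\ln(1/\delta)\bigr).$$

For small $\delta$ the last term is at most $\eta n$. ∎

### 4.4 Counting Positions

**Lemma 4.** $\mathbb E_{\rm dis}|Y|\le\delta\bigl((1-1/d+8\eta)m+3\eta n\bigr)$.

*Proof.* Given $\kappa$ and $E$, call a set of at most $k$ constants *biased* if the conditional distribution of their values is at total variation distance more than $\zeta$ from uniform. Choose, by a fixed rule, a maximal family of disjoint biased sets. Call an atom *regular* if its constant belongs to none of them. Thus no set of constants of regular atoms is biased. Since $\zeta<1/d$, no regular atom belongs to $E$.

Relative entropy from a product distribution is superadditive over disjoint sets of coordinates. By Pinsker's inequality, each biased set contributes at least $2\zeta^2$. So the expected number of irregular atoms is at most

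$$\frac{dk}{2\zeta^2}\,\mathrm I(x;\kappa,E)\le\frac{dk}{2\zeta^2}\bigl(dn\,h(\delta)+\sqrt\gamma\,n\bigr)\le\eta n.$$

Let $P_j(E)$ be the set of regular atoms $a$ with $\varphi_j(E\cup\{a\})=1$. Unlike $J_j$, this set is determined by $\kappa$ and $E$, without reference to $x$. Put

$$u_j=\eta^{-1}\,\psi_j(G)\,\bigl|(J_j\cap P_j(E))\setminus G\bigr|.$$

*Change of coupling.* Fix $x$, $\kappa$ and $a\in A(x)$. In the disjoint coupling, condition on the event $a\in E$, which has probability $\delta$, and let $E'=E\setminus\{a\}$. Then $(E',G)$ is the disjoint coupling on $A(x)\setminus\{a\}$. If $a\in Y$, then either

- $a$ is irregular for $\kappa,E'$, or
- for some $j$ with $a\in J_j$, we have $a\in P_j(E')$ and $\psi_j(G)=1$.

The set $E'$ is distributed as $E$ conditioned on $a\notin E$. So the first event is at most twice as likely as the event that $a$ is irregular for $\kappa$ and an unconditioned $E$.

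For each $j$, by (2), the probability of the second event changes by at most $K\sqrt\delta$ if we pass to the nested coupling on $A(x)\setminus\{a\}$. That coupling is the nested coupling on $A(x)$ conditioned on $a\notin G$, an event of probability $\eta$.

Summing over $a$ and $j$, and averaging over $x$ and $\kappa$, we get

$$\mathbb E_{\rm dis}|Y|/\delta\le2\eta n+KCm\sqrt\delta+\sum_j\mathbb E_{\rm nest}u_j .$$

The middle term is at most $\eta n$. It remains to prove that

$$\mathbb E_{\rm nest}[u_j\mid\kappa,E]\le1-1/d+8\eta.$$

From now on we condition on $\kappa,E$, so that $P=P_j(E)$ is fixed. Given $x$ too, the false atoms of $P$ are outside $G$ independently with probability $\eta'=\eta/(1-\delta)\le1/3$. We have $u_j\le C/\eta$, and we may assume $Ck\theta\le\eta^2$.

*Case 1: $|P|>k$.* Pick $k$ atoms of $P$. They mention at least $k/d$ constants. If these constants had uniform values, the probability that $G$ contains none of the picked atoms would be at most $(1/d+\eta')^{k/d}\le(2/3)^{k/d}$. By regularity and (5),

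$$\Pr[\psi_j(G)=1]\le(2/3)^{k/d}+\zeta+k\theta.$$

Hence $\mathbb Eu_j\le2\eta$.

*Case 2: $|P|\le k$.* Let $w$ be the number of atoms of $P$ that are false in $x$. By (5), outside an event of probability $k\theta$, the equality $\psi_j(G)=1$ implies $P\cap G=\emptyset$. Therefore

$$\mathbb Eu_j\le\eta^{-1}\mathbb E[w\,\eta'^{\,w}]+\eta\le\frac{\Pr[w=1]+2\eta'}{1-\delta}+\eta.$$

Suppose for the moment that $x$ is uniform. If $|P|\le1$, then $\Pr[w=1]\le1-1/d$. If $|P|\ge2$, then $w=1$ means that $|P|-1$ atoms of $P$ are true, whereas the expected number is $|P|/d$. By Markov's inequality,

$$\Pr[w=1]\le\frac{|P|}{d(|P|-1)}\le\frac2d\le1-\frac1d .$$

The last inequality is the essential use of $d\ge3$. By regularity, the actual probability is at most $1-1/d+\zeta$. Since $\delta,\zeta\le\eta\le1/4$, we conclude that $\mathbb Eu_j\le1-1/d+8\eta$. ∎

*Proof of Proposition 1.* Lemmas 3 and 4, with $m\le dn$, give

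$$(1-1/d)\,m\ge(d-1)n-(10d+4)\eta n.$$

Hence $m\ge dn-17d\eta n>(d-\varepsilon)n$. ∎

## 5 Trading Constants for Laws

We now allow exponential blow-up. The two propositions of this section match asymptotically throughout the range covered by the second.

### 5.1 Lower Bound

**Proposition 2.** *For all $n\ge1$, $d\ge2$ and $b\ge1$, an elimination method for $\sigma_{n,d}$ with blow-up at most $b^n$ has size at least*

$$\frac n{\ln2}\Bigl(\frac d{eb}-2\Bigr).$$

The argument is related to the richness method for data structures [Miltersen *et al.*, 1998]: a large cell fits into few boxes.

*Proof.* Consider a $b^n$-code of length $m$, and let $k=\lceil d/e\rceil$. Choose a box $B$ whose factors are independent uniform $k$-element sets, and choose $x\in B$ uniformly. Let $\tau$ be the first cell containing $x$ in the cover of $B$, and let $U$ be its set of positions. Then $x$ and $U$ determine $\tau$.

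Let $t_i$ be the number of values that $c_i$ takes on $\tau$. We have

$$\sum_i\mathbb E\ln t_i\ge\mathbb E\ln|\tau|\ge\mathrm H(x\mid B,\tau)\ge n\ln(k/b).$$

By Jensen's inequality, $\sum_i\mathbb Et_i\ge nk/b$.

Given $x$, the box $B$ is uniform among the boxes with $k$-element factors that contain $x$. The fraction of these that contain $\tau$ is at most $\prod_i(k/d)^{t_i-1}$. Consequently

$$m\ln2\ge\mathrm I(B;U\mid x)\ge n\,(k/b-1)\ln(d/k).$$

It remains to observe that $k\ln(d/k)\ge d/e-1$ and $\ln(d/k)\le1$, and to apply Lemma 1(a). ∎

### 5.2 A Matching Definite Method

**Proposition 3.** *For every $\varepsilon>0$ there is $d_0$ with the following property. If $d\ge d_0$ and $(\ln d)^2\le b\le d/(\ln d)^2$, then for all sufficiently large $n$ the signature $\sigma_{n,d}$ has a definite elimination method with blow-up at most $b^n$, at most $b^n$ laws in its base, and size at most*

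$$(1+\varepsilon)\frac{dn}{eb\ln2}.$$

We first encode a single constant so that *random* sets of values have cheap covers. Joint encoding will then take care of *all* boxes.

A *design* on $\mu$ positions is a family $Z$ of nonempty subsets of these positions, all of the same size. A subfamily is *closed* if it has the form $\{z\in Z:z\subseteq U\}$. When members are written as bit strings, a closed subfamily is defined by a conjunction of negative literals.

For $S\subseteq Z$, assign nonnegative weights to the closed subfamilies of $S$ so that each member of $S$ receives total weight at least 1. Let $w(S)$ be the least total weight of such a *fractional cover*. Singletons are closed, so $w(S)\le|S|$. A *$p$-random* subfamily contains each member independently with probability $p$.

**Lemma 5.** *Let $Q=\binom L{\lfloor L/2\rfloor}$ and $R=\lceil2e\ln Q\rceil$. There is a design $Z_0$ with $R^2Q^2$ members on $\mu_0=(2L+1)R$ positions such that, for a $p$-random $S\subseteq Z_0$,*

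$$\mathbb E\,w(S)\le(1+o(1))\frac{|Z_0|}{e\mu_0\ln2}$$

*as $L\to\infty$, uniformly in $p\in[0,1]$.*

The covering problem here resembles that of covering a random graph by cliques [Frieze and Reed, 1995]. For a fractional cover the second moment method is enough.

*Proof.* Take the complete bipartite graph whose sides are copies of $\mathbb Z_R$. Say that the edge $(i,i')$ belongs to *layer* $i'-i$. Use one position for each layer and a block of $L$ positions for each vertex. A *label* is a subset of a block with $\lfloor L/2\rfloor$ elements. For every edge and every choice of labels at its ends, $Z_0$ has a member consisting of the two labels and the position of the layer.

Choose $D$ layers, and a label at every vertex. The $RD$ members that agree with this choice form a closed subfamily, which we call a *pattern*.

Note that $R=\Theta(L)$ and $\mu_0=\Theta(R^2)$. If $p\le R^{-3}$, the bound $w(S)\le|S|$ suffices. Otherwise let $\alpha=L^{-1/2}$ and $D=\lceil2ep(1-\alpha)\ln Q\rceil$, so that $1\le D\le R$. Since $ep\ln(1/p)\le1$,

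$$p^{-D/2-1}\le R^5Q^{1-\alpha}.\tag{10}$$

A uniformly random pattern $\pi$ contains a given member $z$ with probability $RD/|Z_0|$. Define a function of $S$ by

$$Y_z=\Pr\nolimits_\pi[\pi\subseteq S\mid z\in\pi]\,/\,p^{RD-1}.$$

Given $z\in S$, its mean is 1. Its second moment is $\mathbb E\,p^{1-|\pi\cap\pi'|}$, for independent patterns $\pi,\pi'$ containing $z$.

Suppose that their labels agree at $v$ of the $2R-2$ vertices other than the ends of $z$. Besides $z$, they then share at most $v$ members that touch an end of $z$, and at most $Dv/2$ others. The number $v$ is binomial with success probability $1/Q$. By (10), the second moment is at most $(1+R^5Q^{-\alpha})^{2R}$. Since $Q^{-\alpha}=e^{-\Theta(\sqrt L)}$, Chebyshev's inequality gives

$$\Pr[Y_z<1-\alpha\mid z\in S]=O(R^7Q^{-\alpha})=o(R^{-2}).$$

Give each pattern $\pi\subseteq S$ the weight

$$\frac{\Pr[\pi]\,|Z_0|}{(1-\alpha)RD\,p^{RD-1}}.$$

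Then $z$ receives weight $Y_z/(1-\alpha)$. Cover the members of $S$ with $Y_z<1-\alpha$ by singletons. The expected total weight is at most

$$\frac{p\,|Z_0|}{(1-\alpha)RD}+o\Bigl(\frac{|Z_0|}{R^2}\Bigr)\le(1+o(1))\frac{|Z_0|}{2eR\ln Q}.$$

Finally, $2R\ln Q=(1-o(1))\mu_0\ln2$. ∎

*Proof of Proposition 3.* Asymptotic notation refers to $d\to\infty$, uniformly in $b$. Take the least $L$ with $Q\ge(\ln d)^{1/8}$. Then $Q\le2(\ln d)^{1/8}$ and $R=O(\ln\ln d)$.

*Making expensive subfamilies rare.* Add ten blocks of $L$ positions. Let $Z_1$ consist of the unions of a member of $Z_0$ with one label from each new block. This design has $\mu_1=(1+o(1))\mu_0$ positions and

$$g=R^2Q^{12}=o((\ln d)^2)$$

members. It is partitioned into $Q^{10}$ copies of $Z_0$, and a closed subfamily of a copy is closed in $Z_1$.

For a $p$-random $S\subseteq Z_1$, therefore, $w(S)$ is at most a sum of $Q^{10}$ independent variables with values in $[0,|Z_0|]$. Apply Lemma 5, and Hoeffding's inequality with deviation $g/R^3$. We obtain a number

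$$\omega=(1+o(1))\frac g{e\mu_1\ln2},$$

independent of $p$, such that $\Pr[w(S)>\omega]\le\exp(-2Q^{10}/R^6)\le d^{-3}$. Note that $\omega\to\infty$ and $\omega\le g=o(b)$.

*Reaching the required length.* Put $k=\lfloor b/(\omega+2)\rfloor$ and $r=\lceil d/(kg)\rceil$. Both tend to infinity, the second because $d/b\ge(\ln d)^2$. Let $Z$ be the union of $r$ copies of $Z_1$ on disjoint sets of positions. Then $d/k\le|Z|<d$, and the number of positions is

$$\mu=r\mu_1=(1+o(1))\frac d{eb\ln2}.$$

A union of closed subfamilies, one from each copy, is closed. It follows that $w(S)$ is at most the *maximum* of its values on the copies. Indeed, we can pad their covers with the empty subfamily to a common total weight, and then take the product of the resulting distributions.

So $w(S)\le g$ always, and $w(S)>\omega$ has probability at most $rd^{-3}$ for a $p$-random $S$. With $p=u/|Z|$, such an $S$ has exactly $u$ members with probability at least $1/(|Z|+1)\ge1/d$. Hence a uniformly random subfamily of any prescribed size $u$ satisfies

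$$\mathbb E\,w(S)\le\omega+grd^{-2}\le\omega+1.\tag{11}$$

*Encoding the constants jointly.* Identify $[d]$ with a subset of $[k]\times Z$. Write $x_i=(y_i,z_i)$, and call $y\in[k]^n$ the *type* of $x$. For every type $y$ and every $i$, choose an independent uniformly random permutation $\pi_{y,i}$ of $Z$. The code of $x$ consists of $y_1,\dots,y_n$ in binary, followed by the bit strings $\pi_{y,1}(z_1),\dots,\pi_{y,n}(z_n)$. Its length is $m=n(\lceil\log_2k\rceil+\mu)$.

For a box $S_1\times\dots\times S_n$, let $S_{y,i}=\{\pi_{y,i}(z):(y_i,z)\in S_i\}$. A type $y$, together with a closed subfamily of each $S_{y,i}$, specifies a cell contained in the box. Multiplying weights, we get a fractional cover of the box by such cells, of total weight

$$W=\sum_y\prod_iw(S_{y,i}).$$

The summands are independent and lie in $[0,g^n]$. By (11), $\mathbb EW\le(k(\omega+1))^n$. The inequality $e^t\le1+2t$ on $[0,1]$ gives $\mathbb E\exp(W/g^n)\le\exp(2\mathbb EW/g^n)$. Therefore

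$$W\le2(k(\omega+1))^n+dn\,g^n$$

except with probability $e^{-dn}$. There are at most $2^{dn}$ boxes, so some choice of permutations achieves this bound for all of them.

Sampling $\lfloor Wn\ln d\rfloor+1$ cells in proportion to their weights covers a nonempty box with positive probability. Since $k(\omega+1)<b$ and $g<b$, we have a $(b^n/2)$-code for all large $n$.

*The base.* At most $nk$ clauses say that the first part of a string is a type. For each type and each $i$, at most $d$ strings of length $\mu$ are allowed in the $i$-th segment. The others are excluded by at most $d\mu+1$ clauses, one for each shortest forbidden prefix. So Lemma 1(b) gives a definite method whose base has at most $2m+nk+nk^n(d\mu+1)$ laws. This is at most $b^n$ for large $n$.

The size of the method is $m+n$. This is $(1+o(1))\,n\mu$, because $\log_2k\le\log_2d=o(d/b)$. ∎

## 6 Formulas and Action Descriptions

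Propositions 1 and 2 were proved as lower bounds on the length of codes. They apply wherever a translation produces a code.

**Formulas.** Suppose that, under a code $f$, every disjunction of literals of $\sigma_{n,d}$ is equivalent on the range of $f$ to a set of at most $s$ Boolean clauses. Taking complements shows that $f$ is an $s$-code. So for fixed $d\ge3$, any encoding in which all such disjunctions have subexponential conjunctive normal forms, without further variables, needs $(1-o(1))\,dn$ Boolean variables.

**Action attributes in $\mathcal C+$.** Let $c_1,\dots,c_n$ be the action symbols of a description with one inertial Boolean fluent, and fix a state $u$. Every transition $\langle u,x,u\rangle$ is causally explained. For a conjunction $F$ of literals of $\sigma_{n,d}$, adding

$$\mathbf{caused}\ \bot\ \mathbf{if}\ \top\ \mathbf{after}\ F$$

removes those with $x\models F$.

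Consider a proposition-by-proposition translation that replaces the $c_i$ by $m$ Boolean action symbols, under a fixed encoding of actions, and preserves the explained transitions. Suppose that it turns each proposition of this form into at most $s$ propositions whose heads are clauses and whose other parts are conjunctions of literals. As in (V), the added propositions remove an explained transition iff it violates one of them. So the encoding of actions is an $s$-code of length $m$, and both lower bounds hold for $m$.

## 7 Conclusion

Among law-by-law translations into clausal laws over a fixed signature, the definite elimination method of Giunchiglia *et al.* uses an asymptotically optimal number of Boolean constants for every $d\ge3$, unless exponential blow-up is accepted. For large domains, and blow-up in the range of Proposition 3, we have determined the number of constants needed up to a factor $1+o(1)$.

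We have not determined the best exponent $\gamma$ for a small domain such as $d=3$. Nor do our lower bounds cover translations that process a causal theory as a whole.
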